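\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Bounds on the Expected Supremum of a Random Sinc Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Farrell, Ledoux and Wiese found the order of the expected supremum of a sum of $n$ consecutive integer shifts of the sinc kernel with independent coefficients. It is $\sqrt{\log n}$ for standard Gaussian coefficients, and $\log\log n$ for symmetric, uniformly bounded coefficients whose first absolute moments are bounded away from zero. We give a short, self-contained proof of their theorem, based on a trigonometric identity, an exponential moment and a reversal of signs. For uniform $\pm1$ coefficients the proof gives the more precise value $\frac2\pi\log\log n+O(1)$, which agrees with a theorem of Erd\H{o}s on trigonometric interpolation.
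\end{abstract}

\noindent{\bf AMS Classification Numbers:} 60G70, 42A61, 94A12

\section{Introduction}

The classical way to turn real samples $a_1,\ldots,a_n$ into a bandlimited signal is to interpolate them with the sinc kernel $s(t)=\frac{\sin\pi t}{\pi t}$, $s(0)=1$. Since $s$ is not integrable, the signal can be far larger between the sampling points than at them. To measure this effect for typical data, take the $a_k$ to be independent random variables and set
\begin{equation*}
f(t)=\sum_{k=1}^n a_k\,s(t-k),\qquad \Sn=\sup_{t\in\R}|f(t)|.
\end{equation*}
Motivated by quantization and by peak power in communications, Boche, Farrell, Ledoux and Wiese~\cite{BFLW12} proved that \emph{$\E\Sn$ has order $\sqrt{\log n}$ for standard Gaussian coefficients, but only order $\log\log n$ for random signs}. This note gives a simpler proof of their full theorem, which also covers other bounded symmetric coefficients.

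\section{Problem Formulation and Main Result}

The problem has an older periodic counterpart. Salem and Zygmund~\cite{SZ56} considered the trigonometric polynomial of degree at most $n$ that interpolates independent random signs at $2n+1$ equally spaced points, and showed that its maximum modulus is almost surely $O(\sqrt{\log n})$. Erd\H{o}s~\cite{Erd60} improved this to $\frac2\pi\log\log n+O(1)$, with a polynomially small exceptional probability. His paper and~\cite{BFLW12} are the closest earlier work that we know of. We use no result from either.

On the real line we prove the following. All logarithms are natural.

\begin{theorem}\label{main}
There are absolute constants $C$ and $n_0$ such that the following holds for all $n\geq n_0$ and all independent real random variables $a_1,\ldots,a_n$.
\begin{enumerate}
\item[(a)] If every $a_k$ has the law $\mathcal{N}(0,\sigma^2)$, then
\begin{equation*}
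\tfrac12\,\sigma\sqrt{\log n}\leq\E\Sn\leq4\,\sigma\sqrt{\log n}.
\end{equation*}
\item[(b)] If every $a_k$ is symmetric, with $|a_k|\leq M$ almost surely and $\E|a_k|\geq m>0$, then
\begin{equation*}
m\Big(\frac2\pi\log\log n-C\Big)\leq\E\Sn\leq M\Big(\frac2\pi\log\log n+C\Big).
\end{equation*}
\end{enumerate}
\end{theorem}

The coefficients in (b) need not be identically distributed. Beyond an absolute threshold for $n$, part (b) gives
\begin{equation*}
\tfrac12\,m\log\log n\leq\E\Sn\leq2M\log\log n.
\end{equation*}
Theorem~\ref{main} therefore contains Theorem~2.1 of~\cite{BFLW12}, with $c_1=\frac14$ and $c_2=\frac12$ in the notation used there. For uniform $\pm1$ coefficients we have $m=M=1$, and so $\E\Sn=\frac2\pi\log\log n+O(1)$.

The double logarithm has the same source here as in~\cite{BFLW12}. Among $n$ random signs there is a favorable block of length about $\log n$, and the kernel turns it into a harmonic sum of that length. The proof becomes simpler in three places.

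The main change is in the lower bound. The argument of~\cite{BFLW12} finds a block with a surplus of positive signs through a large deviation estimate of Erd\H{o}s and R\'enyi~\cite{ER70}. It then controls the terms outside the block by Hoeffding's inequality and a union bound, and evaluates the block by a lemma on conditioned signs. We instead take the first block whose signs match those of the kernel \emph{up to a common sign}. This choice is unaffected when all signs outside the block are reversed. As a result, the outside terms cannot lower the expectation, and they need no estimate at all.

The second change is in the passage to a finite set, for which~\cite{BFLW12} uses derivative estimates and a grid of about $3n^2$ points. Here the addition formula for the sine shows that $3n$ half-integers suffice, up to an error of at most $\frac\pi2\max_k|a_k|$. Third, the upper bound on this finite set follows from one product of hyperbolic cosines, with no tail probabilities to integrate. Both bounds are proved directly for $f$, so nothing has to be transferred from a model sum.

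The individual devices are classical. Reversing signs after a first occurrence is the idea behind L\'evy's maximal inequality \cite[Chapter~2]{LT91}. Exponential moments were used to bound random suprema by Salem and Zygmund~\cite{SZ54}. Estimating large weights in $\ell^1$ and small ones in $\ell^2$ is standard for sums of random signs~\cite{MS90}, and is also done in~\cite{BFLW12}. Subtracting a multiple of the value at one extra point, to gain decay in a sampling series, underlies the Valiron--Tschakaloff formula; see, for instance, \cite[Section~4]{Pes25}.

\section{Proof of Main Result}

We begin with a proposition on the maximum of $|f|$ over the half-integers, by which we mean the points of $\Z+\frac12$. A deterministic lemma then compares this maximum with $\Sn$, and the theorem follows. Let $H_n$ be the set of the $3n$ half-integers in $[-n,2n]$, and write
\begin{equation*}
X_n=\max_{h\in H_n}|f(h)|,\qquad A_n=\max_{1\leq k\leq n}|f(k)|=\max_{1\leq k\leq n}|a_k|.
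\end{equation*}

We record three elementary facts. Parseval's identity for the function $x\mapsto e^{2\pi itx}$ on $[-\frac12,\frac12]$ reads
\begin{equation}\label{parseval}
\sum_{k\in\Z}s(t-k)^2=1\qquad(t\in\R).
\end{equation}
Next, if $h$ is a half-integer, then as $k$ runs through $\Z$, $|s(h-k)|$ takes each of the values $w_d=\frac{1}{\pi(d-1/2)}$, $d\geq1$, exactly twice. For integers $L\geq1$,
\begin{equation}\label{weights}
\Lambda_L:=2\sum_{d=1}^Lw_d=\frac2\pi\log L+O(1),
\qquad
\sum_{d>L}w_d^2\leq\sum_{d>L}\frac1{d(d-1)}=\frac1L.
\end{equation}
Finally, if the $a_k$ are independent and symmetric, then each $f(t)$ is symmetric. For a nonempty finite set $T\subset\R$ and $\lambda>0$, Jensen's inequality and $e^{|x|}\leq e^x+e^{-x}$ then give
\begin{equation}\label{maximum}
\E\max_{t\in T}|f(t)|
\leq\frac1\lambda\log\E\max_{t\in T}e^{\lambda|f(t)|}
\leq\frac1\lambda\log\Big(2\sum_{t\in T}\E e^{\lambda f(t)}\Big).
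\end{equation}

\begin{proposition}\label{discrete}
Let $a_1,\ldots,a_n$ be as in Theorem~\ref{main}(b). Let $L$ be an integer with $1\leq L\leq n/2$, and let $J=\lfloor n/(2L)\rfloor$. Then
\begin{equation*}
m\Lambda_L\big(1-e^{-J/4^{L}}\big)\leq\E X_n\leq M\Big(\Lambda_L+1+\frac{\log(6n)}{L}\Big).
\end{equation*}
\end{proposition}

\begin{proof}
For the upper bound, scale so that $M=1$. By symmetry, $\E e^{xa_k}=\E\cosh(xa_k)\leq\cosh x$ for every real $x$. Since $1\leq\cosh x\leq\min(e^{|x|},e^{x^2/2})$, independence and~\eqref{weights} show that for $h\in H_n$,
\begin{equation*}
\E e^{Lf(h)}\leq\prod_{d\geq1}\cosh^2(Lw_d)
\leq\exp\Big(2L\sum_{d\leq L}w_d+L^2\sum_{d>L}w_d^2\Big)
\leq e^{L(\Lambda_L+1)}.
\end{equation*}
The bound follows from~\eqref{maximum} with $T=H_n$ and $\lambda=L$.

For the lower bound, we may assume that $a_k=\epsilon_k|a_k|$, where the $\epsilon_k$ are independent uniform signs, independent of $(|a_k|)_{k\leq n}$. Divide $\{1,\ldots,2LJ\}$ into consecutive blocks $I_1,\ldots,I_J$ of length $2L$. The midpoint $h_j$ of $I_j$ lies in $H_n$, and $\sum_{k\in I_j}|s(h_j-k)|=\Lambda_L$.

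Call $I_j$ \emph{aligned} if the $2L$ numbers $\epsilon_ks(h_j-k)$, $k\in I_j$, are all positive or all negative. Let $E_j$ be the event that $I_j$ is the first aligned block. The events $E_j$ are disjoint. The blocks are aligned independently, each with probability $2\cdot4^{-L}$, so
\begin{equation}\label{some}
\sum_{j=1}^J\Prob(E_j)=1-(1-2\cdot4^{-L})^J\geq1-e^{-J/4^L}.
\end{equation}

Fix $j$ and write $f(h_j)=U+V$, where $U$ is the sum of the terms with $k\in I_j$. Reverse all the signs $\epsilon_k$ with $k\notin I_j$. This preserves the joint law of the signs and moduli, fixes $U$, and turns $V$ into $-V$. It also preserves $E_j$, because reversing an entire block does not change whether it is aligned. Hence
\begin{equation*}
\E\big(X_n\one_{E_j}\big)\geq\E\big(|U+V|\one_{E_j}\big)
=\E\Big(\frac{|U+V|+|U-V|}{2}\,\one_{E_j}\Big)
\geq\E\big(|U|\one_{E_j}\big).
\end{equation*}
On $E_j$ we have $|U|=\sum_{k\in I_j}|a_k|\,|s(h_j-k)|$. Since $E_j$ is independent of the moduli, the last expectation is at least $m\Lambda_L\Prob(E_j)$. Summing over $j$ and using~\eqref{some} finishes the proof.
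\end{proof}

\begin{lemma}\label{half}
For all real numbers $a_1,\ldots,a_n$ we have $\Sn\leq X_n+\frac\pi2A_n$.
\end{lemma}

\begin{proof}
If $t\notin[-n,2n]$, then $|t-k|\geq n$ for $1\leq k\leq n$, and so $|f(t)|\leq A_n/\pi$. Otherwise $t=h+u$ with $h\in H_n$ and $|u|\leq\frac12$. For a half-integer $x$ we have $\sin\pi(x+u)=\sin\pi x\cos\pi u$, that is, $(x+u)s(x+u)=x\,s(x)\cos\pi u$. Dividing by $x$ and using $1/|x|=\pi|s(x)|$, we get
\begin{equation*}
|s(x+u)-s(x)\cos\pi u|=\pi|u|\,|s(x)|\,|s(x+u)|.
\end{equation*}
Apply this with $x=h-k$. By the Cauchy--Schwarz inequality and~\eqref{parseval},
\begin{equation*}
|f(t)-f(h)\cos\pi u|\leq\frac\pi2A_n\sum_{k=1}^n|s(h-k)|\,|s(t-k)|\leq\frac\pi2A_n.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
All implied constants, and all thresholds for ``large $n$'', are absolute. In case (a), scale so that $\sigma=1$. In case (b), take $L=\lfloor\frac12\log n\rfloor$, so that $\Lambda_L=\frac2\pi\log\log n+O(1)$ by~\eqref{weights}.

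\emph{Upper bounds.} In case (a), $f(t)$ is a centered Gaussian variable of variance at most $1$ by~\eqref{parseval}, and so $\E e^{\lambda f(t)}\leq e^{\lambda^2/2}$. Each of $X_n$ and $A_n$ is a maximum of $|f|$ over at most $3n$ points. With $\lambda=\sqrt{2\log(6n)}$, inequality~\eqref{maximum} bounds both $\E X_n$ and $\E A_n$ by $\sqrt{2\log(6n)}$. By Lemma~\ref{half}, for large $n$,
\begin{equation*}
\E\Sn\leq\Big(1+\frac\pi2\Big)\sqrt{2\log(6n)}\leq4\sqrt{\log n}.
\end{equation*}
In case (b), $A_n\leq M$ almost surely, so Lemma~\ref{half} and Proposition~\ref{discrete} give
\begin{equation*}
\E\Sn\leq M\Big(\Lambda_L+1+\frac{\log(6n)}L+\frac\pi2\Big)=M\Big(\frac2\pi\log\log n+O(1)\Big).
\end{equation*}

\emph{Lower bounds.} In case (a), let $x=\sqrt{\log n}\geq1$. The standard Gaussian density is at least $(2\pi n)^{-1/2}$ on $[x-1,x]$, and hence
\begin{equation*}
\Prob(A_n<x-1)\leq\big(1-(2\pi n)^{-1/2}\big)^n\longrightarrow0.
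\end{equation*}
Thus $\E\Sn\geq\E A_n\geq(x-1)\Prob(A_n\geq x-1)\geq x/2$ for large $n$.

In case (b), we have $4^L\leq n^{\log2}$ and $J\geq n/\log n-1$. Since $\log2<1$, it follows that $J/4^L\geq\log n$ for large $n$. Proposition~\ref{discrete} now gives
\begin{equation*}
\E\Sn\geq\E X_n\geq m\Lambda_L\Big(1-\frac1n\Big)=m\Big(\frac2\pi\log\log n+O(1)\Big).\qedhere
\end{equation*}
\end{proof}

\bigskip

One natural problem is left undecided by these bounds. For uniform $\pm1$ coefficients, Theorem~\ref{main} shows that $\E\Sn-\frac2\pi\log\log n$ stays bounded as $n\to\infty$. Does this difference converge, and if so, to what value?

\begin{thebibliography}{9}

\bibitem{BFLW12}
H.~Boche, B.~Farrell, M.~Ledoux and M.~Wiese.
\newblock Expected supremum of a random linear combination of shifted kernels.
\newblock {\em J. Fourier Anal. Appl.}, 18:790--802, 2012. arXiv:1208.5281.

\bibitem{Erd60}
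P.~Erd\H{o}s.
\newblock On random interpolation.
\newblock {\em J. Austral. Math. Soc.}, 1:129--133, 1960.

\bibitem{ER70}
P.~Erd\H{o}s and A.~R\'enyi.
\newblock On a new law of large numbers.
\newblock {\em J. Analyse Math.}, 23:103--111, 1970.

\bibitem{LT91}
M.~Ledoux and M.~Talagrand.
\newblock {\em Probability in Banach Spaces}.
\newblock Springer-Verlag, Berlin, 1991.

\bibitem{MS90}
S.~J. Montgomery-Smith.
\newblock The distribution of Rademacher sums.
\newblock {\em Proc. Amer. Math. Soc.}, 109:517--522, 1990.

\bibitem{Pes25}
I.~Pesenson.
\newblock Notes on Bernstein spaces, sampling, Boas interpolation formulas and their extensions to Banach spaces.
\newblock arXiv:2512.21262, 2025.

\bibitem{SZ54}
R.~Salem and A.~Zygmund.
\newblock Some properties of trigonometric series whose terms have random signs.
\newblock {\em Acta Math.}, 91:245--301, 1954.

\bibitem{SZ56}
R.~Salem and A.~Zygmund.
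\newblock A note on random trigonometric polynomials.
\newblock In {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~2, pages 243--246. Univ. of California Press, 1956.

\end{thebibliography}

\end{document}
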